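# Efficient Estimation of Win Measures with Incomplete Hierarchical Endpoints under the Full Observed-Data Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Win measures compare two treatments on a hierarchy of endpoints, some of which may be missing. Liu et al. (2026a) proposed an augmented inverse probability weighted (AIPW) estimator for ordinal endpoints. They proved it efficient for each cell probability in a reduced observed-data model, and left open the efficient estimation of win measures from all observed data. We solve this problem. We derive the semiparametric efficiency bound for any set of missingness patterns, both under their assumption and when missingness depends on higher-priority endpoints. The AIPW variance can exceed the bound by an arbitrarily large factor. We construct doubly robust estimators that attain the bound. We also prove a finite-sample expansion that is free of the number of categories and covers continuous and mixed endpoints. It shows that root-$n$ inference needs no model for how missingness or lower-priority endpoints depend on higher-priority ones. Finally, the bound can be attained uniformly in the number of categories if and only if the endpoints that are never missing are at the top of the hierarchy.

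## 1 Introduction

Many randomized trials rank their endpoints by clinical importance. A treated and a control participant are compared on the first endpoint, and a later endpoint is consulted only to break a tie. The win and loss probabilities so obtained define the win ratio (WR), win odds (WO), net benefit (NB) and desirability of outcome ranking (DOOR) (Buyse, 2010; Pocock et al., 2012; Evans and Follmann, 2016). Scoring incomplete comparisons as ties biases these measures, even when data are missing completely at random (Li et al., 2024).

Liu et al. (2026a) removed this bias for ordinal endpoints whose missingness depends on treatment and baseline covariates. Their main result is that an AIPW estimator of each joint cell probability is doubly robust, and is efficient in a reduced model that ignores the endpoints of participants who are incomplete at that level. They list efficiency for the win measures under the full observed-data model as open. They also name three limitations: continuous endpoints, sparse categories, and missingness that depends on earlier endpoints.

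Several related settings have been studied. Mao (2018) developed efficient estimation of pairwise effects with complete outcomes. Liu et al. (2026b) treated a survival endpoint followed by one other endpoint, using an order-preserving score. Li et al. (2026) allowed missingness to depend on higher-priority endpoints but relied on outcome models. Fang and Li (2026) obtained doubly robust, locally efficient estimators for survival hierarchies with censoring explained by baseline covariates. General efficiency theory is available for data missing at random (MAR; Robins et al., 1994; Tsiatis, 2006) and for mechanisms with an equivalent MAR counterpart (Morikawa et al., 2026). That theory does not settle the question, because the assumption of Liu et al. (2026a) permits nonignorable mechanisms (Section 2.1).

We make three contributions. First, we find the efficiency bound under the full observed-data model (Theorem 1). Values recorded after a participant's first missing endpoint can help only through information that is recorded for everyone.

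Second, we show that the error of a sequentially augmented estimator is governed by the nuisance errors in the *worst single cell*, with no sum over cells (Theorem 2). Nuisance functions can therefore be fitted separately in every cell at no cost in rate, even when most cells are empty (Theorem 3). This addresses all three limitations. Nothing similar holds for the mean of a lower-priority endpoint, which cannot be estimated uniformly consistently in this generality (Robins and Ritov, 1997; Zeng et al., 2024).

Third, for ordinal endpoints we attain the bound under every set of patterns (Theorem 4), and we determine exactly when it can be attained uniformly in the number of categories (Theorem 5).

Section 2 presents the methods and results. Section 3 compares asymptotic variances, and Section 4 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem set-up and assumptions

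Let $X\in\mathbb R^d$ be baseline covariates and $A\in\{0,1\}$ the treatment. Treatment is independent of $X$, with known probabilities $e_a=\Pr(A=a)$. The endpoints $Y=(Y_1,\dots,Y_K)\in\mathbb R^K$ are listed in decreasing priority, and larger values are better. They may be ordinal, continuous or mixed. Write $V=(A,X)$ and $H_k=(V,Y_{1:k})$, with $H_0=V$.

Let $R\subseteq\{1,\dots,K\}$ be the set of recorded endpoints. We observe $n$ independent copies of $O=(V,R,Y_R)$. The *depth* $D=D(R)$ is the largest $k\ge0$ with $\{1,\dots,k\}\subseteq R$, and $S_k=I(D\ge k)$. We write $Q$ for the law of $(V,Y,R)$ and $\|\cdot\|$ for the $L_2$ norm.

**Assumption 1 (Missingness and positivity).** There is an $\epsilon>0$ such that $e_0,e_1\ge\epsilon$ and, for $k=1,\dots,K$,

(i) $S_k\perp\!\!\!\perp Y_k\mid H_{k-1}$;

(ii) $\pi_k:=\Pr(S_k=1\mid H_{k-1})\ge\epsilon$.

Let $\mathcal M_2$ be the model defined by Assumption 1, and $\mathcal M_1$ the submodel in which every $\pi_k$ depends on $V$ alone. The restriction in $\mathcal M_1$ is equivalent to $S_k\perp\!\!\!\perp Y_{1:k}\mid V$ for all $k$, so $\mathcal M_1$ is the model of Liu et al. (2026a).

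Even $\mathcal M_1$ does not imply MAR. For $K=2$, let a fair coin decide whether a record is complete. If it is not, delete $Y_1$, and delete $Y_2$ with a probability that depends on $Y_2$. This mechanism belongs to $\mathcal M_1$.

Put $\pi_0=1$. In both models the observed data identify
$$
\lambda_k:=\frac{\pi_k}{\pi_{k-1}}=\Pr(S_k=1\mid H_{k-1},S_{k-1}=1)
$$
and
$$
F_k(t\mid H_{k-1}):=\Pr(Y_k\le t\mid H_{k-1})=\Pr(Y_k\le t\mid H_{k-1},S_k=1).
$$

The next condition says that each pattern is either impossible or possible for everyone. It is needed only for statements about efficiency.

**Assumption 2 (Pattern positivity).** There is a set $\mathcal R$ of patterns such that $R\in\mathcal R$ almost surely and $\Pr(R=r\mid V,Y)\ge\epsilon$ for all $r\in\mathcal R$.

### 2.2 Target win measures

Let $P_a$ be the law of $Y$ given $A=a$, and let $\succ$ denote lexicographic order. The win and loss probabilities $p_W$ and $p_L$ have the form
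$$
p=\iint w(y,y')\,dP_1(y)\,dP_0(y'),
$$
with $w=I(y\succ y')$ and $w=I(y\prec y')$, respectively. The four measures are
$$
\theta_{\rm WR}=\frac{p_W}{p_L},\qquad \theta_{\rm NB}=p_W-p_L,\qquad
\theta_{\rm WO}=\frac{1+\theta_{\rm NB}}{1-\theta_{\rm NB}},\qquad \theta_{\rm DOOR}=\frac{1+\theta_{\rm NB}}2 .
$$
We state results for $p\in\{p_W,p_L\}$. They carry over to the four measures by the delta method when the denominators are bounded away from zero. Define
$$
h_1(y)=\int w(y,y')\,dP_0(y'),\qquad h_0(y')=\int w(y,y')\,dP_1(y),\qquad h=h_A(Y)/e_A .
$$

### 2.3 Efficiency bound under the full observed-data model

For a function $f(V,Y)$, let $m_kf=E(f\mid H_k)$. With the weights $\omega_k=S_k/\pi_k$, define
$$
\Phi f=m_0f+\sum_{k=1}^K\omega_k\,(m_kf-m_{k-1}f),\qquad
M_af=(m_0f)(a,X)+\frac{I(A=a)}{e_a}(\Phi f-m_0f). \tag{1}
$$
The map $\Phi$ is the classical augmentation for monotone MAR data (Robins et al., 1994; Tsiatis, 2006). It uses only the *prefix data* $O^\circ=(V,D,Y_{1:D})$. Put
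$$
\psi=M_1h_1+M_0h_0-2p .
$$

Let $\mathcal B$ be the space of square-integrable $b(V,Y)$ that, for every $r\in\mathcal R$, almost surely equal a function of $(V,Y_r)$. These are the quantities known for every participant. Let $J=\bigcap_{r\in\mathcal R}r$ be the set of endpoints that are never missing.

We have $\mathcal B=L_2(V,Y_J)$ if $J\in\mathcal R$. The same holds if the law of $Y$ given $V$ has the same null sets as the product of its marginals. Indeed, under a product measure, conditioning successively on each $Y_r$ amounts to conditioning on $Y_J$. This covers ordinal endpoints with positive cell probabilities.

With $q$ and $u_k$ ranging over square-integrable functions, define
$$
\mathcal N_2=\{(A-e_1)q(X)\},\qquad
\mathcal N_1=\mathcal N_2+\Big\{\sum_{k}(\omega_k-\omega_{k-1})u_k(H_{k-1}):E(u_k\mid V)=0\Big\}.
$$
When the endpoints take finitely many values, we also define a vector $U$. In both models it contains $b_z-\Phi b_z$ for every indicator $b_z=I(Y_J=z)$. In $\mathcal M_1$ it additionally contains $(\omega_k-\omega_{k-1})(f_c-m_0f_c)$ for every $k\ge 2$ and every indicator $f_c=I(Y_{1:k-1}=c)$.

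**Theorem 1 (Efficiency bound).** Let $j\in\{1,2\}$, and let $Q\in\mathcal M_j$ satisfy Assumption 2. Among mean-zero functions of $O$, the orthogonal complement of the observed-data tangent space is
$$
\mathcal T_j^\perp=\mathcal N_j+\{b-\Phi b:b\in\mathcal B\}. \tag{2}
$$
The efficient influence function $\psi_{\rm eff}$ of $p$ is $\psi$ minus its projection on (2). In particular:

(a) If $\mathcal B=L_2(V,Y_J)$ and $J=\{1,\dots,k_0\}$ for some $k_0\ge0$, then $\psi_{\rm eff}=\psi$ in both models, and the bound is
$$
E\psi^2=\operatorname{Var}\{(m_0h_1)(1,X)+(m_0h_0)(0,X)\}+\sum_{k=1}^KE\frac{(m_kh-m_{k-1}h)^2}{\pi_k}.
$$

(b) If $\mathcal B=L_2(V,Y_J)$ and the endpoints take finitely many values, then, with $^+$ the Moore–Penrose inverse,
$$
\psi_{\rm eff}=\psi-E(\psi U^\top\mid V)\,\{E(UU^\top\mid V)\}^{+}\,U .
$$

Case (a) applies whenever a participant can miss all endpoints. In that case nothing recorded after the first missing endpoint lowers the bound, and allowing outcome-dependent missingness costs no precision.

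### 2.4 Existing AIPW estimator

Define $g_k$ as $h$ was defined, but counting only pairs that first differ at endpoint $k$. Then $g_k$ is a function of $H_k$ and $h=\sum_kg_k$. Write $g_{\ge k}=\sum_{l\ge k}g_l$. When all working models are correct, the cell-level influence functions of Liu et al. (2026a, Appendix A.5) and the product rule give
$$
\psi^{\rm aipw}=\sum_a(m_0h_a)(a,X)-2p+\sum_k\omega_k(g_k-m_0g_k).
$$

**Proposition 1.** In $\mathcal M_1$,
$$
E(\psi^{\rm aipw})^2-E\psi^2=\sum_{k=2}^KE\Big[\Big(\frac1{\pi_k}-\frac1{\pi_{k-1}}\Big)(m_{k-1}g_{\ge k}-m_0g_{\ge k})^2\Big].
$$
The identity also holds when $w$ is any linear combination of the win and loss indicators.

Section 3 shows that the ratio of the two variances is unbounded. Bolouri (2026) gives a related formula for the cost of collapsing monotone patterns to complete cases.

### 2.5 Proposed sequentially augmented estimator

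We use cross-fitting (Chernozhukov et al., 2018; see Escanciano and Terschuur, 2022, for pairwise statistics). Take $n=3N$ for simplicity, and split the sample into three equal folds $\mathcal I_1,\mathcal I_2,\mathcal I_3$.

For each fold, use data outside it to fit functions $\hat\pi_k(H_{k-1})\in[\epsilon,1]$ and conditional distribution functions $\hat F_k$. Set $\hat m_Kf=f$, and obtain $\hat m_{k-1}f$ by integrating $\hat m_kf$ over $Y_k$ against $\hat F_k$. Substitution in (1) defines $\hat\Phi$ and $\hat M_a$.

For a fixed observation $o$, the map $f\mapsto \hat M_af(o)$ on functions of $Y$ is a signed measure $\hat M_a(dy;o)$ of total mass one. Define
$$
\kappa(o,o')=\iint w(y,y')\,\hat M_1(dy;o)\,\hat M_0(dy';o'),\qquad
\hat p^{(l)}=\frac1{N^2}\sum_{i,i'\in\mathcal I_l}\kappa(O_i,O_{i'}).
$$
The estimator $\hat p$ is the average of the three $\hat p^{(l)}$. For $i\in\mathcal I_l$, the empirical influence function is
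$$
\hat\psi_i=\frac1N\sum_{i'\in\mathcal I_l}\{\kappa(O_i,O_{i'})+\kappa(O_{i'},O_i)\}-2\hat p^{(l)} .
$$

Holding the fitted functions fixed, we measure their errors in the worst single cell:
$$
\alpha_{ak}^2=\sup_cE\big[I(A=a,Y_{1:k-1}=c)\,(\hat\pi_k-\pi_k)^2\big],
$$
$$
\beta_{ak}^2=\sup_{c,t}E\big[I(A=a,Y_{1:k-1}=c)\,\{\hat F_k(t\mid H_{k-1})-F_k(t\mid H_{k-1})\}^2\big].
$$
Let $\alpha=\max_{a,k}\alpha_{ak}$ and $\beta=\max_{a,k}\beta_{ak}$. These expectations are not divided by the cell probability, so a rare cell has a small error however badly it is fitted.

**Theorem 2 (Finite-sample expansion).** Suppose Assumption 1 holds. Fix a fold $\mathcal I_l$, let $\mathbb P_N$ be its empirical mean, and condition on its fitted functions. There is a constant $C$ depending only on $\epsilon$ such that

(i) $\|\hat p^{(l)}-p\|\le CK^2\big(\max_{a,k}\alpha_{ak}\beta_{ak}+N^{-1/2}\big)$;

(ii) $\|\hat p^{(l)}-p-\mathbb P_N\psi\|\le CK^2(\alpha+N^{-1/2})(\beta+N^{-1/2})$;

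(iii) $\|\hat\psi_i-\psi(O_i)\|\le CK^2(\alpha+\beta+N^{-1/2})$ for $i\in\mathcal I_l$.

**Remark 1.** The logistic and multinomial models of Liu et al. (2026a) can be used here, with $\hat F_k$ the conditional law implied by the level-$k$ multinomial fit. Under their regularity conditions and $E|X|^2<\infty$, each correct model has error $O_p(n^{-1/2})$. By (i), $\hat p$ is consistent if one of the two models is correct for each $(a,k)$, which is their double robustness condition. If all are correct, (ii) and Proposition 1 show that its asymptotic variance never exceeds that of AIPW.

The main consequence of Theorem 2 is that the dependence on earlier endpoints need not be modeled. Let $\mathcal H(s,B)$ be the set of functions from $[0,1]^d$ to $[0,1]$ with Hölder norm of order $s>0$ at most $B$, where $B\ge1$.

**Theorem 3 (Unrestricted dependence on earlier endpoints).** Suppose Assumption 1 holds and $X$ has any distribution on $[0,1]^d$. Suppose that for all $a,k,c,t$,
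$$
x\mapsto\lambda_k(a,x,c)\ \text{ lies in }\mathcal H(s_1,B),\qquad x\mapsto F_k(t\mid a,x,c)\ \text{ lies in }\mathcal H(s_2,B).
$$
Put $\rho_i=s_i/(2s_i+d)$. With the cell-by-cell fits of Appendix A.4,
$$
\|\hat p-p-\mathbb P_n\psi\|\le Cn^{-\rho_1-\rho_2},
$$
where $C$ depends only on $K,\epsilon,d,s_1,s_2,B$. Without covariates the fits are within-cell empirical distributions, and the bound is $C(\log n)/n$ under Assumption 1 alone.

If $\rho_1+\rho_2>1/2$, then $\hat p$ has influence function $\psi$ uniformly over this class, and it is efficient in case (a) of Theorem 1. This is the usual product-rate condition for a single binary outcome. The theorem places no condition on the number of categories, on the cell probabilities, or on continuity in $c$ or $t$.

### 2.6 Improving efficiency by using always-observed endpoints

If a never-missing endpoint ranks below an incomplete one, $\hat p$ can be inefficient. For ordinal endpoints we remove the remaining variance by least squares. This follows the idea of optimal restricted augmentation (Tsiatis, 2006; Sun and Tchetgen Tchetgen, 2018), with Theorem 1 supplying the regressors.

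Let $\gamma_1=0,\gamma_2,\dots$ list the functions of $V$, of the same dimension as $U$, that are rational step functions on finitely many dyadic cubes. They are dense in $L_2$ for every law of $V$. Let $\Gamma_n=\{\gamma_i:i\le n,\ \sup|\gamma_i|\le\log n\}$. Use the folds as follows.

1. On one fold, fit $\hat\pi_k$ and $\hat F_k$, and form the plug-in version $\hat U$ of $U$. Take $\hat F_k$ supported on the categories of $Y_k$. In $\mathcal M_1$, take $\hat\pi_k$ to be a function of $V$.
2. On a second fold, choose $\hat\gamma\in\Gamma_n$ to minimize $\sum_i\{\hat\psi_i-\gamma(V_i)^\top\hat U_i\}^2$.
3. On the remaining fold $\mathcal I_l$, compute $\hat p^{(l)}-\mathbb P_N(\hat\gamma^\top\hat U)$.

Let $\tilde p$ be the average over the three cyclic rotations of the folds.

**Theorem 4 (Attainment for every pattern set).** In the setting of Theorem 1(b), $\tilde p$ is consistent if $\alpha\beta\log n=o_p(1)$. If $\alpha=O_p(n^{-\rho_1})$ and $\beta=O_p(n^{-\rho_2})$ for some $\rho_1,\rho_2>0$ with $\rho_1+\rho_2>1/2$, then
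$$
\tilde p-p=\mathbb P_n\psi_{\rm eff}+o_p(n^{-1/2}).
$$

By Remark 1, the correctly specified working models of Liu et al. (2026a) meet these conditions. No model is needed for the values recorded after a missing endpoint.

Theorem 4 holds the categories fixed, and the next result shows that this cannot be avoided. Consider trials with no covariates and $e_1=1/2$. Fix a pattern set $\mathcal R$ containing the complete pattern, and fix $0<\epsilon\le\min(1/2,1/|\mathcal R|)$. Let $\mathcal Q$ consist of the laws in $\mathcal M_j$ that satisfy Assumption 2 with this $\mathcal R$ and $\epsilon$, and under which the support of $Y$ in each arm is a product of finite sets of any sizes.

**Theorem 5 (Uniform attainability).** For $j=1$ or $2$, there are estimators $T_n$ of $p$ with
$$
\sup_{Q\in\mathcal Q}\ \Pr\nolimits_Q\big(\sqrt n\,|T_n-p-\mathbb P_n\psi_{\rm eff}|>\delta\big)\to0\quad\text{for every }\delta>0
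$$
if and only if $J=\{1,\dots,k_0\}$ for some $k_0\ge0$.

### 2.7 Variance estimation

Stack the win and loss versions of $\hat\psi_i$ into a vector $\hat{\boldsymbol\psi}_i$. For $\theta=g(p_W,p_L)$, estimate the variance by
$$
n^{-2}\sum_i\{\nabla g(\hat p_W,\hat p_L)^\top\hat{\boldsymbol\psi}_i\}^2 .
$$
For $\tilde p$, replace $\hat\psi_i$ by $\hat\psi_i-\hat\gamma(V_i)^\top\hat U_i$. Consistency follows from Theorem 2(iii) when $\alpha,\beta=o_p(1)$, and from the proof of Theorem 4 for $\tilde p$.

The function $\psi$ is uniformly bounded. Under Theorem 3 with $\rho_1+\rho_2>1/2$, the Berry–Esseen theorem therefore makes Wald intervals uniformly asymptotically valid, provided the asymptotic variance and the denominators of $g$ stay away from zero.

## 3 Efficiency Comparisons

We evaluate the asymptotic variance of $\sqrt n\,\hat\theta_{\rm NB}$ from the formulas above. Both settings have two binary endpoints, no covariates, $e_1=1/2$, and data missing completely at random.

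**Setting I** is the null setting of Liu et al. (2026a, Section 3.1). The cells $(1,1),(1,0),(0,1),(0,0)$ have probabilities $(0.26,0.12,0.47,0.15)$ under treatment. Under control they are proportional to $(0.313,0.268,0.048,0.373)$.

**Setting II** has strongly dependent endpoints. Here $Y_1$ is an always-observed fair coin, with $Y_2=Y_1$ under treatment and $Y_2=1-Y_1$ under control. Then $\psi=2A(2Y_1-1)$, and $g_2=\pm1$ is a function of $H_1$ with $m_0g_2=0$.

| Setting | Missingness | AIPW | $\hat p$ | Efficiency bound |
|---|---|---|---|---|
| I | $Y_1$ only, 20% | 1.70 | 1.70 | 1.58 |
| I | $Y_2$ only, 20% | 1.42 | 1.40 | 1.40 |
| II | $Y_2$ only, rate $1-\pi_2$ | $1+1/\pi_2$ | 2 | 2 |

At $n=500$, the AIPW variances in Setting I give 95% interval widths of 0.229 and 0.209, which match the simulated widths in Liu et al. (2026a, Appendix B.1). The available gain there is modest. In Setting II the variance ratio is 1.5 at 50% missingness and is unbounded as $\pi_2\to0$.

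## 4 Concluding Remarks

We have found the efficiency bound for win measures under the full observed-data model and given estimators that attain it. The guarantees for $\hat p$ do not depend on the number of categories because a comparison with a fixed opponent remains undecided in only one cell at each level.

Several limitations remain. The one-cell argument needs exact ties, so it does not cover comparisons with clinical margins, and we have not treated censoring. Our intervals require both nuisance fits to be consistent. We do not claim that the smoothness condition in Theorem 3 is minimal. The nonparametric fits and the sets $\Gamma_n$ were chosen for their guarantees rather than for speed. Finally, estimates can leave $[0,1]$ in small samples, and we have not studied finite-sample behavior by simulation.

# Appendix A Technical Proofs

## A.1 Two preliminary identities

For bounded $f$ and any fixed working functions, put
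$$
\Delta_k=E(\hat m_kf\mid H_{k-1})-\hat m_{k-1}f=\int\hat m_kf\,d(F_k-\hat F_k).
$$
Then
$$
m_kf-\hat m_kf=\sum_{l>k}E(\Delta_l\mid H_k),\qquad
E(\hat\Phi f-f\mid V)=\sum_kE\Big[\Big(\frac{\pi_k}{\hat\pi_k}-1\Big)\Delta_k\,\Big|\,V\Big]. \tag{A.1}
$$
The first equality follows by telescoping from $\hat m_Kf=f$. For the second, $E(S_k\mid H_k)=\pi_k$ is a function of $H_{k-1}$, so the $k$th summand of $\hat\Phi f$ has conditional mean $(\pi_k/\hat\pi_k)\Delta_k$ given $H_{k-1}$. Now use the first equality with $k=0$. Identities of this kind are standard in the theory of multiple robustness (Molina et al., 2017; Rotnitzky et al., 2017).

Next, reveal $X,A,S_1,S_1Y_1,\dots,S_K,S_KY_K$ in turn and take martingale differences. Every mean-zero square-integrable function of $O^\circ$ becomes an orthogonal sum
$$
q_0(X)+(A-e_1)q(X)+\sum_k(\omega_k-\omega_{k-1})u_k(H_{k-1})+\sum_kS_kv_k(H_k), \tag{A.2}
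$$
with $Eq_0=0$ and $E(v_k\mid H_{k-1})=0$. Here $\omega_k-\omega_{k-1}=(S_k-\lambda_kS_{k-1})/\pi_k$ has conditional second moment $1/\pi_k-1/\pi_{k-1}$ given $H_{k-1}$. Under Assumption 2, $\pi_{k-1}-\pi_k$ is either identically zero or at least $\epsilon$, so each $u_k$ can be taken square-integrable.

The function $\psi$ has only components of the first and last kinds. Hence $\psi\perp\mathcal N_j$, and $E\psi^2$ has the form given in Theorem 1(a).

## A.2 Proofs of Theorem 1 and Proposition 1

A submodel is a family $Q_\eta\in\mathcal M_j$ whose observed-data density relative to that of $Q$ is $1+\eta\ell+O(\eta^2)$ uniformly, with a bounded score $\ell(O)$. The tangent space $\mathcal T_j$ is the closed span of these scores.

**Step 1: $\psi$ is a gradient, and the right side of (2) lies in $\mathcal T_j^\perp$.** The functions $\lambda_k$ and $F_k$ describe conditional laws of the observed data. Along a submodel they therefore change by $O(\eta)$ uniformly, the latter in total variation, and the law of $(V,Y)$ keeps its null sets.

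Apply (A.1) under $Q_\eta$, with the nuisance functions of $Q$ as working functions. Both factors are $O(\eta)$, so for bounded $f$,
$$
E_\eta f=E_\eta\Phi f+O(\eta^2)=Ef+\eta E(\ell\,\Phi f)+O(\eta^2). \tag{A.3}
$$
By bilinearity, $p(Q_\eta)-p=E_\eta h-Eh+O(\eta^2)$. Hence $\Phi h-2p$ is a gradient of $p$. Randomization gives $\mathcal N_2\subseteq\mathcal T_j^\perp$. Since
$$
\psi-(\Phi h-2p)=\sum_a\{1-I(A=a)/e_a\}(m_0h_a)(a,X)\in\mathcal N_2,
$$
$\psi$ is also a gradient.

A bounded $b\in\mathcal B$ is a function of $O$, so $E_\eta b$ has derivative $E(\ell b)$. Comparison with (A.3) gives $b-\Phi b\perp\ell$.

In $\mathcal M_1$, take a bounded $u_k$ with $E(u_k\mid V)=0$. Then
$$
E_\eta\{(\omega_k-\omega_{k-1})u_k\}=E_\eta\Big[\Big(\frac{\pi_k^\eta}{\pi_k}-\frac{\pi_{k-1}^\eta}{\pi_{k-1}}\Big)E_\eta(u_k\mid V)\Big]=O(\eta^2),
$$
so $(\omega_k-\omega_{k-1})u_k\perp\ell$. Both conclusions extend to square-integrable $b$ and $u_k$ by continuity.

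**Step 2: a function of $O^\circ$ in $\mathcal T_j^\perp$ lies in $\mathcal N_j$.** Let $\bar Q$ be the law of $(V,Y,D)$ with the same distribution of $(V,Y)$ as $Q$ and with $\bar Q(D\ge k\mid V,Y)=\pi_k$. Put $S_{K+1}=0$. By Assumption 1, $Q$ and $\bar Q$ give the same law to $(H_k,S_k,S_{k+1})$ for each $k=0,\dots,K$. These laws determine both membership in $\mathcal M_j$ and the distribution of $O^\circ$. By Assumption 2, $d\bar Q/dQ\le1/\epsilon$ as laws of $(V,Y,D)$.

Take bounded $q_0,u_k,v_k$ as in (A.2), with $u_k$ a function of $V$ if $j=1$. Perturb $\bar Q$ in one of three ways:

- multiply the law of $X$ by $1+\eta q_0$;
- replace $\lambda_k$ by $\lambda_k+\eta\lambda_k(1-\lambda_k)u_k/\pi_k$;
- multiply the conditional law of $Y_k$ given $H_{k-1}$ by $1+\eta v_k$.

The resulting $\bar Q_\eta$ satisfies the restrictions of $\mathcal M_j$, and $d\bar Q_\eta=(1+\eta\bar\ell)\,d\bar Q$ with $\bar\ell$ bounded. Its score for $O^\circ$ is $q_0$, $(\omega_k-\omega_{k-1})u_k$ or $S_kv_k$, respectively.

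Now define the law of $(V,Y,D)$ by
$$
Q_\eta=Q+\bar Q_\eta-\bar Q ,
$$
and keep the law of $R$ given $(V,Y,D)$ unchanged. The density relative to $Q$ is $1+\eta\bar\ell\,d\bar Q/dQ$, which is positive for small $\eta$. Each $(H_k,S_k,S_{k+1})$ has the same law under $Q_\eta$ as under $\bar Q_\eta$. So $Q_\eta$ is a submodel with the stated score for $O^\circ$.

Suppose a function of the form (A.2) is orthogonal to all these scores. Then its $q_0$ and $v_k$ vanish. For each $k$ with $\omega_k\not\equiv\omega_{k-1}$, we also get $u_k=0$ if $j=2$, and $E(u_k\mid V)=0$ if $j=1$. So the function lies in $\mathcal N_j$.

**Step 3: values recorded after the first missing endpoint.** Let $u\in\mathcal T_j^\perp$, and write $u=u_r(V,Y_r)$ on $\{R=r\}$. By Assumption 2, each $u_r$ is square-integrable under the law of $(V,Y)$.

Take $r,r'\in\mathcal R$ with $D(r')\le D(r)$, and a bounded $\zeta(V,Y)$ with $E(\zeta\mid H_{D(r)})=0$. Add $\eta\zeta$ to $\Pr(R=r\mid V,Y)$ and subtract it from $\Pr(R=r'\mid V,Y)$. Assumption 2 permits this for small $\eta$.

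This change leaves the law of every $(H_k,S_k)$ intact. For $k>D(r)$, both patterns have $S_k=0$. For $k\le D(r)$, we have $E(\zeta\mid H_k)=0$. The path is therefore a submodel, and orthogonality gives $E\{(u_r-u_{r'})\zeta\}=0$. As $\zeta$ is arbitrary, $u_r-u_{r'}$ is almost surely a function of $H_{D(r)}$. If $D(r)=D(r')$, every bounded $\zeta$ is allowed, so $u_r=u_{r'}$.

Let $r_0$ have the smallest depth in $\mathcal R$, and put $b=u_{r_0}$. We have shown that
$$
u_r=b+c_{D(r)}(H_{D(r)})\qquad\text{for all }r\in\mathcal R,
$$
for some functions $c_k$. Since $H_{D(r)}$ is a function of $(V,Y_r)$, so is $b$. Thus $b\in\mathcal B$, and $u-b$ is a function of $O^\circ$.

It follows that $u-(b-\Phi b)$ is a function of $O^\circ$. It lies in $\mathcal T_j^\perp$ by Step 1, and hence in $\mathcal N_j$ by Step 2. This proves (2).

**Step 4: conclusion.** Finitely many perturbations from Steps 2 and 3 can be made at once, and their scores add. The scores therefore contain a dense linear subspace of $\mathcal T_j$. The efficient influence function is then the projection of any gradient on $\mathcal T_j$ (van der Vaart, 1998, Section 25.3).

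In case (a), $\omega_k=1$ for $k\le k_0$, and every $b\in\mathcal B$ is a function of $H_{k_0}$. So $\Phi b=b$ and $\mathcal T_j^\perp=\mathcal N_j$, which is orthogonal to $\psi$.

In case (b), $\Phi$ commutes with multiplication by functions of $V$, and $E(U\mid V)=0$. So (2) is the orthogonal sum of $\mathcal N_2$ and the closure of $\{\gamma(V)^\top U:\gamma\text{ bounded}\}$. Since $\psi\perp\mathcal N_2$, the projection is the conditional least-squares fit on $U$. ∎

**Proof of Proposition 1.** If $f$ is a function of $H_l$, telescoping $\omega_k(m_kf-m_0f)$ over $k\le l$ gives
$$
\omega_l(f-m_0f)=\Phi f-m_0f+\sum_{k=2}^l(\omega_k-\omega_{k-1})(m_{k-1}f-m_0f).
$$
Apply this to each $g_l$ and sum:
$$
\psi^{\rm aipw}=\psi+\sum_{k=2}^K(\omega_k-\omega_{k-1})(m_{k-1}g_{\ge k}-m_0g_{\ge k}).
$$
The summands are orthogonal by (A.2), and the result follows. ∎

## A.3 Proof of Theorem 2

Here $C$ depends only on $\epsilon$. A *threshold function* is one of $I(Y\prec z)$, $I(Y\preceq z)$ or their complements, for some $z\in\mathbb R^K$.

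**Lemma A.1.** For every threshold function $f$,
$$
E\big|E(\hat\Phi f-f\mid V)\big|\le CK\max_{a,k}\alpha_{ak}\beta_{ak},\qquad
\|\hat m_kf-m_kf\|\le CK\beta,\qquad
\|\hat\Phi f-\Phi f\|\le CK^2(\alpha+\beta).
$$

*Proof.* All the operators preserve constants, so we may take $f=I(Y\prec z)$ or $I(Y\preceq z)$. Let $\mathcal E_k=\{Y_{1:k-1}=z_{1:k-1}\}$.

Off $\mathcal E_k$, the value of $f$ is determined by $Y_{1:k-1}$. So $\Delta_k=0$ and $m_kf=m_{k-1}f$ there. On $\mathcal E_k$,
$$
\hat m_kf=(1-\chi)I(Y_k<z_k)+\chi I(Y_k\le z_k),\qquad \chi=(\hat m_kf)(V,z_{1:k})\in[0,1].
$$
Therefore
$$
|\Delta_k|\le I(\mathcal E_k)\big\{|\hat F_k-F_k|(z_k-\mid H_{k-1})+|\hat F_k-F_k|(z_k\mid H_{k-1})\big\}.
$$
Using Fatou's lemma for the left limit, we get $\|I(A=a)\Delta_k\|\le2\beta_{ak}$.

The first claim now follows from (A.1) and the Cauchy–Schwarz inequality on each event $\{A=a\}\cap\mathcal E_k$. The second follows from (A.1) directly. For the third, write $\delta_k=\hat m_kf-m_kf$. Then
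$$
\hat\Phi f-\Phi f=\delta_0+\sum_k\frac{S_k}{\hat\pi_k}(\delta_k-\delta_{k-1})+\sum_kS_k\Big(\frac1{\hat\pi_k}-\frac1{\pi_k}\Big)(m_kf-m_{k-1}f).
$$
Apply the second claim and $|m_kf-m_{k-1}f|\le I(\mathcal E_k)$. ∎

The signed measures $\hat M_a$ and their means $\bar P_a=E\hat M_a$ have total variation at most $\Lambda=1+2K/\epsilon^2$. Hence $|\kappa|\le\Lambda^2$. By randomization,
$$
\bar P_af-P_af=e_a^{-1}E\{I(A=a)(\hat\Phi f-f)\}.
$$
Lemma A.1 therefore gives, for every threshold function $f$,
$$
|\bar P_af-P_af|\le\delta:=CK\max_{a,k}\alpha_{ak}\beta_{ak},\qquad \|\hat M_af-M_af\|\le CK^2(\alpha+\beta). \tag{A.4}
$$

Define $\bar h_a$ and $\bar p$ as $h_a$ and $p$ were defined, with $\bar P_0,\bar P_1$ in place of $P_0,P_1$. Each section of $w$ is a threshold function, so $\sup|\bar h_a-h_a|\le\delta$. It follows that
$$
|\bar p-p|=\Big|\int(\bar h_1-h_1)\,d\bar P_1+\int(\bar h_0-h_0)\,dP_0\Big|\le(\Lambda+1)\delta. \tag{A.5}
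$$

Each $h_a$ is a probability mixture of threshold functions. By Minkowski's integral inequality, the second bound in (A.4) also holds for $f=h_a$. Put $\bar\psi=\hat M_1\bar h_1+\hat M_0\bar h_0-2\bar p$. Since $|\hat M_a(\bar h_a-h_a)|\le\Lambda\delta$ and $\alpha,\beta\le1$,
$$
\|\bar\psi-\psi\|\le CK^2(\alpha+\beta). \tag{A.6}
$$

Hoeffding's decomposition reads
$$
\hat p^{(l)}=\bar p+\mathbb P_N\bar\psi+N^{-2}\sum_{i,i'}\kappa_0(O_i,O_{i'}),
$$
where $|\kappa_0|\le4\Lambda^2$ and $\kappa_0$ has mean zero in each argument. Two off-diagonal terms are uncorrelated unless they involve the same pair of participants. The last term, including its diagonal, therefore has norm at most $CK^2/N$.

Part (i) follows from (A.5) and $|\bar\psi|\le4\Lambda^2$. Both $\psi$ and $\bar\psi$ have mean zero, so $\|\mathbb P_N(\bar\psi-\psi)\|=N^{-1/2}\|\bar\psi-\psi\|$. Part (ii) then follows from (A.5) and (A.6).

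For (iii), condition on $O_i$. The summands of $\hat\psi_i$ with $i'\ne i$ are independent, bounded by $2\Lambda^2$, and have mean $\bar\psi(O_i)+2\bar p$. Also $\|\hat p^{(l)}-\bar p\|\le CK^2N^{-1/2}$. So $\|\hat\psi_i-\bar\psi(O_i)\|\le CK^2N^{-1/2}$, and (A.6) completes the proof. ∎

## A.4 Proof of Theorem 3

Within each cell we use a minimum distance fit in the manner of Yatracos (1985).

**Lemma A.2.** Let $(X_i,Z_i)$, $i\le n'$, be independent and identically distributed with $X_i\sim\nu$. Suppose $F_t:=\Pr(Z\le t\mid X=\cdot)\in\mathcal H(s,B)$ for all $t$, and put $\rho=s/(2s+d)$. There is a fitted conditional distribution function $\hat F$ such that, for every $u\ge1$, with probability at least $1-2e^{-u}$,
$$
\sup_t\int(\hat F_t-F_t)^2\,d\nu\le C\{(n')^{-2\rho}+u/n'\}.
$$
The constant depends only on $d,s,B$.

*Proof.* Put $\eta=(n')^{-\rho}$. The set $\mathcal H(s,B)$ is compact in the supremum norm. It has an $\eta$-net whose log-cardinality is at most $C\eta^{-d/s}=Cn'\eta^2$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Let $\mathcal V$ be the set of differences of net points. Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ denote the empirical inner product and norm. For a candidate $G$, define
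$$
\mathcal L(G)=\sup_t\ \max_{v\in\mathcal V}\frac{|\langle v,\ I(Z\le t)-G_t\rangle_*|}{\|v\|_*},\qquad 0/0:=0 .
$$

Let $\hat F$ minimize $\mathcal L$ over conditional distribution functions that are supported on $\{Z_1,\dots,Z_{n'}\}$ and have every $G_t\in\mathcal H(s,B)$. This set is compact and $\mathcal L$ is continuous on it, so a measurable minimizer exists. One candidate agrees with $F$ at each $Z_i$ below the largest value. Each of its residual vectors is zero or a residual vector of $F$. Hence $\mathcal L(\hat F)\le\mathcal L(F)$.

Put $\tau^2=(\log|\mathcal V|+u)/n'$. Condition on the $X_i$ and fix $v$. By symmetrization and Doob's $L_2$ maximal inequality, the supremum over $t$ of the ratio at $G=F$ has mean at most $4/\sqrt{n'}$. Changing $Z_i$ changes it by at most $|v(X_i)|/(n'\|v\|_*)$, and the squares of these bounds sum to $1/n'$. McDiarmid's inequality and a union bound give $\mathcal L(F)\le5\tau$ with probability at least $1-e^{-u}$.

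Next, $0\le v^2\le1$, so Chernoff's bound gives
$$
\Pr\Big(\|v\|_*^2<\tfrac12\textstyle\int v^2d\nu\Big)\le\exp\big(-\tfrac{n'}8\textstyle\int v^2d\nu\big).
$$
With probability at least $1-e^{-u}$, every $v\in\mathcal V$ thus satisfies $\int v^2d\nu\le\max(8\tau^2,2\|v\|_*^2)$.

On these two events, fix $t$ and choose $v\in\mathcal V$ uniformly within $2\eta$ of $\hat F_t-F_t$. Then
$$
\|v\|_*^2\le\langle v,\hat F_t-F_t\rangle_*+2\eta\|v\|_*\le(10\tau+2\eta)\|v\|_* .
$$
Hence $\int(\hat F_t-F_t)^2d\nu\le C(\tau^2+\eta^2)$, as required. ∎

Without covariates, the empirical distribution function satisfies the lemma with $\rho=1/2$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

**The fits.** Consider each cell $\{A=a,Y_{1:k-1}=c\}$ of the training data separately.

- Obtain $\hat F_k$ by applying Lemma A.2 to $Z=Y_k$ among participants with $S_k=1$.
- Obtain $\hat\lambda_k$ by applying it to $Z=1-S_k$ among those with $S_{k-1}=1$, and evaluating at $t=0$.
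- Where there are no such participants, use a point mass at zero.

Set $\hat\pi_k=\max(\epsilon,\prod_{l\le k}\hat\lambda_l)$.

**Their errors.** Let $q$ be the probability of a cell. If $q\le120\log n/(\epsilon n)$, the expectation in the definition of $\beta_{ak}^2$ is at most $q\le C(\log n)/n$.

At each level, at most $n$ cells are larger. By Chernoff's bound, each of them supplies $n'\ge\epsilon qn/6$ training observations with probability at least $1-n^{-5}$. Given which observations these are, they are independent draws from the cell conditional on $S_k=1$. By Assumption 1(i), their conditional distribution function is $F_k(\cdot\mid a,x,c)$. By Assumption 1(ii), their covariate law $\nu$ satisfies, for $g\ge0$,
$$
E\{I(A=a,Y_{1:k-1}=c)g(X)\}\le\epsilon^{-1}E\{I(A=a,Y_{1:k-1}=c)S_kg(X)\}\le\epsilon^{-1}q\int g\,d\nu .
$$
Lemma A.2 with $u=5\log n$ now bounds the squared error of the cell, for all $t$, by
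$$
Cq\Big\{(nq)^{-2\rho_2}+\frac{\log n}{nq}\Big\}\le C\Big(n^{-2\rho_2}+\frac{\log n}n\Big),
$$
because $q^{1-2\rho_2}\le1$.

The same argument applies to $\hat\lambda_k$ with $\rho_1$. It passes to $\hat\pi_k$ because $|\hat\pi_k-\pi_k|\le\sum_{l\le k}|\hat\lambda_l-\lambda_l|$, and each cell lies inside a single cell of every earlier level.

Put $\varepsilon_i=n^{-\rho_i}+\{(\log n)/n\}^{1/2}$. A union bound gives $\alpha\le C\varepsilon_1$ and $\beta\le C\varepsilon_2$ with probability at least $1-Cn^{-4}$. Also $\alpha,\beta\le1$ always. Square Theorem 2(ii), average over the training data, and combine the folds by the triangle inequality. The remainder has norm at most $C\varepsilon_1\varepsilon_2$, which gives both claims. ∎

## A.5 Proof of Theorem 4

Constants may now depend on $K$ and the numbers of categories. On a finite support, each $b_z$ and $f_c$ is a fixed finite linear combination of threshold functions, and $\|\hat\pi_k-\pi_k\|\le C\alpha$. In $\mathcal M_1$, the additional components of $\hat U$ have conditional mean
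$$
\Big(\frac{\pi_k}{\hat\pi_k}-\frac{\pi_{k-1}}{\hat\pi_{k-1}}\Big)(m_0f_c-\hat m_0f_c)
$$
given $V$. Lemma A.1 therefore yields
$$
|U|+|\hat U|\le C,\qquad\|\hat U-U\|\le C(\alpha+\beta),\qquad E|E(\hat U\mid V)|\le C\alpha\beta. \tag{A.7}
$$
Given the first two folds, $\mathbb P_N(\hat\gamma^\top\hat U)$ has mean $O(\alpha\beta\log n)$ and standard deviation $O(n^{-1/2}\log n)$. With Theorem 2(i), this proves consistency.

Now assume the rate conditions. On the second fold, consider the empirical $L_2$ norms of $\hat\psi-\gamma^\top\hat U$ and $\psi-\gamma^\top U$. By Theorem 2(iii) and (A.7), they differ by $O_p\{(\alpha+\beta+n^{-1/2})\log n\}=o_p(1)$, uniformly over $\Gamma_n$. By Hoeffding's inequality and $|\Gamma_n|\le n$, the second is uniformly within $o_p(1)$ of $\|\psi-\gamma^\top U\|$.

For bounded $\gamma$, the function $\psi-\gamma^\top U-\psi_{\rm eff}$ lies in $\mathcal T_j^\perp$. Hence
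$$
\|\psi-\gamma^\top U\|^2=\|\psi_{\rm eff}\|^2+\|\psi-\gamma^\top U-\psi_{\rm eff}\|^2 .
$$
The minimum of the last term over $\Gamma_n$ tends to zero, by Step 4 of Appendix A.2, the density of the $\gamma_i$, and the boundedness of $U$. Therefore $\|\psi-\hat\gamma^\top U-\psi_{\rm eff}\|=o_p(1)$.

On the evaluation fold, the difference between the estimate and $p+\mathbb P_N\psi_{\rm eff}$ is
$$
(\hat p^{(l)}-p-\mathbb P_N\psi)-\mathbb P_N\{\hat\gamma^\top(\hat U-U)\}+\mathbb P_N(\psi-\hat\gamma^\top U-\psi_{\rm eff}).
$$
Condition on the other folds. The first term is $o_p(n^{-1/2})$ by Theorem 2(ii). By (A.7), the second has mean $O(\alpha\beta\log n)$ and standard deviation $O\{(\alpha+\beta)n^{-1/2}\log n\}$, both $o_p(n^{-1/2})$. The third has mean zero and standard deviation $o_p(n^{-1/2})$. Averaging over the rotations completes the proof. ∎

## A.6 Proof of Theorem 5

Every law in $\mathcal Q$ satisfies Assumption 1 with the given $\epsilon$ and has $\mathcal B=L_2(V,Y_J)$. If $J=\{1,\dots,k_0\}$, Theorems 1(a) and 3 show that $T_n=\hat p$ has the required property.

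Otherwise there are $k<k'$ with $k\notin J$ and $k'\in J$. We use a random-sign mixture in the manner of Robins and Ritov (1997). We treat $p_W$; the argument for $p_L$ only changes the sign of $\psi$.

Let $R$ be uniform on $\mathcal R$ and independent of $(A,Y)$, so that $\pi_k<1$. In the control arm set $Y=0$. In the treated arm, let $Y_{k'}$ be uniform on $\{1,\dots,L\}$ with $L$ even, and let $Y_k\in\{-1,1\}$ satisfy
$$
E(Y_k\mid A=1,Y_{k'}=z)=\xi_z/2 .
$$
Set the other endpoints to zero. Take either $\xi=0$ or a *balanced* $\xi$, meaning $\xi\in\{-1,1\}^L$ with sum zero. Each resulting law $Q_\xi$ lies in $\mathcal Q$ and has
$$
p_W=\tfrac12,\qquad\psi=A\,\omega_kY_k,\qquad E\psi^2=\sigma^2:=1/(2\pi_k).
$$

Under $Q_0$, each $b\in\mathcal B$ is a function of $(A,Y_{k'})$, and $b-\Phi b=(1-\omega_{k'})(b-m_0b)$. This is orthogonal to $\psi$ because $E(Y_k\mid A,R,Y_{k'})=0$. So $\psi_{\rm eff}=\psi$.

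For balanced $\xi$, let $b$ equal $\xi_{Y_{k'}}$ in the treated arm and zero in the control arm. Then $m_{k-1}b=0$ and $m_kb=AY_k/2$. By (A.2),
$$
E\{\psi(\Phi b-b)\}=\frac1{4\pi_k}-\frac14>0 .
$$
The norm of $\Phi b-b$ is bounded in terms of $\epsilon$ alone. By Theorem 1, $E\psi_{\rm eff}^2\le\sigma^2-c$ for some $c>0$ that depends on neither $L$ nor $\xi$.

Fix $n$, draw $\xi$ uniformly among balanced vectors, and let $L\to\infty$. The treated values of $Y_{k'}$ are distinct with probability tending to one. The signs of $\xi$ at up to $n$ distinct positions converge in law to independent fair signs. The mixture of the laws $Q_\xi^n$ therefore approaches $Q_0^n$ in total variation. Choose $L=L_n$ so that the distance is at most $1/n$.

Suppose $T_n$ has the stated property. Let $Z$ be standard normal, and choose $M$ with $E\min(\sigma^2Z^2,M)>\sigma^2-c$. Put
$$
\mathcal E_n=\min\{n(T_n-\tfrac12)^2,\,M\}.
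$$
The map $x\mapsto\min(x^2,M)$ is bounded and Lipschitz. Hence $E_\xi\mathcal E_n\le\sigma^2-c+o(1)$ uniformly over balanced $\xi$. By the choice of $L_n$, the same bound holds for $E_0\mathcal E_n$. But the law of $\psi$ under $Q_0$ does not depend on $L$, so the central limit theorem gives $E_0\mathcal E_n\to E\min(\sigma^2Z^2,M)>\sigma^2-c$. This is a contradiction. ∎
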